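\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\mEI}{\mathrm{mEI}}
\newcommand{\gEI}{\mathrm{gEI}}

\title{A Short Convergence Proof for\\ Parallel Global and Local Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Global and Local Optimization (PGLO) minimizes a noisy multimodal function by starting direct searches from points chosen by expected improvement. Wang, Wang, Meng and Ng state that its best sample mean converges almost surely to the global minimum. We show that their proof has a gap and that the statement is false without a further hypothesis. We then prove convergence by a short pathwise argument in two cases. The first is the unchanged algorithm, with fixed covariances and inducing points, nondegenerate noise and a slightly stronger replication rule. The second keeps the original noise and replication assumptions in full, and changes one truncation level at arbitrarily rare iterations. Both cases allow every continuous objective and any direct search within the selected regions.
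\end{abstract}

\noindent{\it Keywords:} Simulation optimization; expected improvement; almost sure convergence; kriging

\section{INTRODUCTION}

Simulation models often have to be optimized quickly, although their output is noisy and their mean response $f$ has many local minima. The aim is to find a minimizer $x^*$ of $f$ over a design space $\X\subset\mathbb{R}^d$. The PGLO framework of \citet{wwmn}, hereafter WWMN, uses a global Gaussian process model to choose regions, and local models to choose starting points for parallel direct searches. Their Theorem 1 states that the smallest sample mean $\bar y_t^*$ after $t$ iterations tends to $f(x^*)$ with probability one (w.p.1).

The only proof of this statement that we know is theirs. It is adapted from \citet{cglo} and relies on a stopping argument of \citet{locatelli}. For expected improvement without noise, \citet{vb} prove that the sampled points are dense when $f$ lies in the reproducing kernel Hilbert space (RKHS) of a sufficiently rough covariance. \citet{yarotsky} shows that density can fail for the Gaussian covariance. Recent rates for noisy expected improvement \citep{wxwn} also place $f$ in the RKHS. These results do not cover a general continuous $f$.

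This work makes three contributions. First, we reduce the convergence proof to one Borel--Cantelli bound and two short compactness arguments. They suffice when the prediction is occasionally truncated at the current best value. Second, for the unchanged algorithm, we use Bessel's inequality to supply the step that the original proof lacks: the prediction at the chosen point cannot stay a fixed amount below the current best. Third, we give a counterexample to the literal statement. \emph{We therefore do not prove the theorem exactly as stated.} Section~\ref{sec:scope} says where our result falls short of it.

We use the following ideas from earlier work.
\begin{enumerate}
\item Lemma~\ref{lem:dense} follows the scheme of Lemma 9 and Theorem 5 of \citet{vb}. The use of the penalty to reach every region comes from WWMN and \citet{cglo}.
\item Inequality \eqref{eq:bessel} is a heteroscedastic form of a bound of \citet{zk} for on-line ridge regression. Passing from the RKHS to all continuous functions is done as in \citet{vovk}.
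\item The dyadic decomposition in Appendix~\ref{app:pred} is the classical device of Rademacher and Menshov for orthogonal series.
\end{enumerate}
Each of these steps is proved here.

Section~\ref{sec:basics} fixes notation and Section~\ref{sec:pglo} recalls the algorithm. Section~\ref{sec:conv} states the convergence result, Section~\ref{sec:disc} compares it with the original, and Section~\ref{sec:sum} concludes.

\section{Backgrounds and basics}\label{sec:basics}

\subsection{Expected Improvement}

For a standard normal $Z$ and $s\ge0$, put $\gamma(u,s)=\mathbb{E}(u+sZ)^+$. This function is nondecreasing in both arguments, is positive when $s>0$, and satisfies
\begin{equation}\label{eq:gamma}
u^+\le\gamma(u,s)\le u^++s .
\end{equation}

\subsection{The Global and Local Models}

A replication at $x$ returns $f(x)+\sigma_\epsilon(x)\xi$, where $\xi$ is a fresh independent standard normal variable. The space $\X$ is partitioned into regions $D_1,\dots,D_K$, each containing an initial design point. Let $S$ be the current design, $\bar y$ the sample means on $S$, and $\Sigma=\mathrm{diag}(\sigma_\epsilon^2(x))_{x\in S}$. As in WWMN, $\Sigma$ is not divided by the numbers of replications. A location selected again counts as a new design point.

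The global model has mean $\mu$, covariance $R_g$ with variance $\sigma^2$, and a finite set $U$ of inducing points. Write $G_{AB}$ for the matrix of $R_g$ on $A\times B$, and put $g=G_{U\{x\}}$,
\[
\Lambda=\mathrm{diag}(G_{SS}-G_{SU}G_{UU}^{-1}G_{US}),\qquad Q=G_{UU}+G_{US}(\Lambda+\Sigma)^{-1}G_{SU}.
\]
The global prediction and its variance are
\[
\hat y_g(x)=\mu+g'Q^{-1}G_{US}(\Lambda+\Sigma)^{-1}(\bar y-\mu\mathbf 1),\qquad
\hat s_g^2(x)=\sigma^2-g'G_{UU}^{-1}g+g'Q^{-1}g .
\]
Region $D_k$ has a local covariance $R_k$ and design $S_k=S\cap D_k$. Let $L$ and $l$ be the matrices of $R_k$ on $S_k\times S_k$ and $S_k\times\{x\}$, and let $\Sigma_k$ be the corresponding block of $\Sigma$. The overall prediction adds the kriged residuals to $\hat y_g$:
\begin{equation}\label{eq:pred}
\hat y(x)=\hat y_g(x)+l'(L+\Sigma_k)^{-1}(\bar y-\hat y_g)|_{S_k},\qquad x\in D_k .
\end{equation}

Let $V_R(x\mid A)$ be the variance at $x$ of a Gaussian process with covariance $R$, given its exact values on $A$. The local search uses $\hat s_z^2(x)=V_{R_k}(x\mid S_k)$. Since $Q\succeq G_{UU}$,
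\begin{equation}\label{eq:sg}
V_{R_g}(x\mid U)\le\hat s_g^2(x)\le\sigma^2 .
\end{equation}

\section{Parallel Global and Local Optimization (PGLO)}\label{sec:pglo}

An iteration has three stages. We record only the features that the proof uses.

\subsection{Global Search Stage}

With $q$ processors, $q$ candidates are chosen. The first maximizes over $\X$ the criterion
\[
\gEI(x)=\frac{\gamma\big(\min_U\hat y_g-\hat y_g(x),\ \hat s_g(x)\big)}{1+e^{n_a(x)/v-5}},
\]
where $a,v>0$ are fixed and $n_a(x)$ counts the design points within distance $a$ of $x$. A region is \emph{visited} in this iteration if it contains a candidate.

\subsection{Parallel Local Search Stage}

Let $y^k_{\min}$ be the smallest sample mean in a visited region $D_k$. The \emph{first starting point} of the visit maximizes over $D_k$ the criterion
\[
\mEI(x)=\gamma\big(y^k_{\min}-\hat\mu(x),\ \hat s_z(x)\big),\qquad
\hat\mu=\max\{\underline M,\min\{\hat y,\overline M\}\}.
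\]
The constants $\underline M<\overline M$ are the truncation levels of Appendix A.1 of WWMN. This point joins the design, followed by further starting points and the points of the direct searches. These later points may be chosen in any way. An iteration adds at most $n_{\max}+q$ points, where $n_{\max}$ is fixed.

\subsection{Allocation Stage}

More replications are then run at the design points. Let $N_t$ be the size of the design after iteration $t$. Any rule that satisfies the first assumption of WWMN is allowed.

\begin{assumption}\label{a1}
The function $\sigma_\epsilon$ is bounded. After iteration $t$, every design point has at least $\kappa_{N_t}$ replications, where $\kappa_i\uparrow\infty$ and $\sum_i ie^{-h\kappa_i}<\infty$ for every $h>0$.
\end{assumption}

\section{Convergence of the PGLO Algorithm}\label{sec:conv}

WWMN state one more assumption.

\begin{assumption}\label{a2}
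The objective is bounded, $\sigma_\epsilon$ is known, and all variance and lengthscale parameters have a positive lower bound.
\end{assumption}

Their appendices also take several things for granted, which we make precise as follows.

\begin{assumption}\label{a3}
(a) $\X$ is compact and $f$ is continuous. No region has an isolated point.

(b) The covariances $R$ used during the run are uniformly bounded and equicontinuous. For each $x$ and $\eta>0$, $V_R(x\mid A)$ is bounded away from zero over these $R$ and all finite sets $A$ at distance at least $\eta$ from $x$.

(c) Each region contains a ball of radius larger than $a$, and its design and inducing points change only in iterations that visit it. The predictions $\hat y_g(x)$ are bounded in $x$ and $t$.
\end{assumption}

WWMN use continuity in their Appendix C.2, and the variance bounds of (b) in A.2, A.3 and B. Their Appendix B treats $\hat y_g$ as bounded and the penalty of an unvisited region as constant, which is the role of (c).

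Condition (b) is a uniform version of the no-empty-ball property of \citet{vb}. It holds for Mat\'ern covariances of fixed smoothness whose parameters stay in a compact subset of $(0,\infty)$. Their spectral densities have a common inverse polynomial lower bound, so each smooth compactly supported $h$ has uniformly bounded RKHS norm. If $h(x)=1$ and $h=0$ on $A$, Cauchy--Schwarz gives $V_R(x\mid A)\ge\|h\|^{-2}$. These covariances are also \emph{universal}, meaning that their RKHS is dense in $C(\X)$.

Assumptions \ref{a1}--\ref{a3} do not imply convergence (Proposition~\ref{prop}), so we add one more.

\begin{assumption}\label{a4}
One of the following holds.

(A) \emph{Unchanged algorithm.} The covariances and inducing points are fixed, and each $R_k$ is universal. Also $\overline M\ge\max f$, $\inf\sigma_\epsilon>0$, and $\kappa_i\ge(\log i)^{2+\delta}$ for some $\delta>0$ and all large $i$.

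(B) \emph{Occasional truncation.} For every $j$ in some infinite set, such as the powers of two, the first starting point of the $j$th visit to each $D_k$ is chosen with $y^k_{\min}$ in place of $\underline M$.
\end{assumption}

Case (A) includes the schedule $\kappa_i=0.05i$ that WWMN use.

We proceed through three lemmas. The first controls all sample means at once.

\begin{lemma}\label{lem:noise}
Let $\varepsilon_t=\max_S|\bar y-f|$ after iteration $t$. Under Assumption \ref{a1}, $\varepsilon_t\to0$ w.p.1.
\end{lemma}

The second is needed only in case (A). For a given region, let $z_j$ be the first starting point of the $j$th visit, and let $\hat y_j$ be the prediction \eqref{eq:pred} used to choose it.

\begin{lemma}\label{lem:pred}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a4}(A), w.p.1, every region visited infinitely often satisfies $\sum_{j\le n}(f(z_j)-\hat y_j(z_j))^2=o(n)$.
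\end{lemma}

The third shows that the local stage leaves no holes.

\begin{lemma}\label{lem:dense}
Under Assumptions \ref{a1}--\ref{a4}, w.p.1, the design points of every region visited infinitely often are dense in that region.
\end{lemma}

The penalty then forces infinitely many visits to every region, which gives the main result.

\begin{theorem}\label{thm}
Under Assumptions \ref{a1}--\ref{a4}, w.p.1, the design points are dense in $\X$ and $\bar y_t^*\to f(x^*)$ as $t\to\infty$.
\end{theorem}

The proofs are in the appendices.

\section{Comparison and Discussion}\label{sec:disc}

\subsection{The Original Argument}

Appendix A of WWMN bounds $\mEI(x)$ near a design point by $\gamma(2M,\hat s_0(x))$. Here $M$ bounds the observations and predictions, and $\hat s_0(x)$ tends to zero as $x$ approaches the design point. The proof then treats the set where this bound is below a small $c>0$ as a neighborhood of the design point. By \eqref{eq:gamma}, the bound is at least $2M$, so that set is empty. A small variance makes $\mEI$ small only if $(y^k_{\min}-\hat\mu)^+$ is small as well. Lemma~\ref{lem:pred} supplies this, and has no counterpart in the original.

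The other steps become shorter. The single line \eqref{eq:chain} replaces the threshold and stopping argument. Lemma~\ref{lem:noise}, with the fact that uniformly close functions have close minima, replaces the separate probability estimates for the observed best point and the true best point.

\subsection{A Counterexample}

The gap cannot be closed under the original hypotheses.

\begin{proposition}\label{prop}
There is an instance of PGLO with fixed Mat\'ern covariances and $\sigma_\epsilon=0$ that satisfies Assumptions \ref{a1}--\ref{a3} and has, with positive probability, $\liminf_t\bar y_t^*\ge f(x^*)+1$. There is also such an instance with constant $\sigma_\epsilon>0$ if the entries of $\Sigma$ are divided by the numbers of replications.
\end{proposition}

The first instance meets every requirement of case (A) except $\inf\sigma_\epsilon>0$. Its direct search is deliberately unhelpful. This is permitted, since neither the theorem of WWMN nor its proof restricts that search. We do not claim that pattern search fails in the same way.

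\subsection{What Is Not Covered}\label{sec:scope}

Case (B) allows all the noise levels and schedules of Assumption~\ref{a1}, as well as re-estimated covariances and inducing points, but it alters the algorithm. For the unchanged algorithm we do not treat re-estimation. We also need $\kappa_i\ge(\log i)^{2+\delta}$, whereas Assumption~\ref{a1} amounts to $\kappa_i/\log i\to\infty$. We do not know whether these two restrictions are necessary. Like WWMN, we assume that $\hat y_g$ stays bounded and do not prove it. Finally, the Gaussian covariance violates Assumption~\ref{a3}(b) \citep[Theorem 1]{yarotsky}, so neither our argument nor theirs applies to it.

\section{Summary}\label{sec:sum}

The starting points of PGLO accumulate, so their kriging variances vanish. If their predictions do not stay a fixed amount below the current best, the largest expected improvement vanishes along a subsequence, and the design becomes dense. This condition on the predictions can fail. It is ensured by an occasional truncation, or by Bessel's inequality in the setting of case (A).

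\appendix

\section{Proof of Lemma \ref{lem:noise}}

Throughout the appendices, $C$ is a finite constant that may depend on the run and may change from line to line.

Draw in advance an independent standard normal sequence for each pair $(k,i)$, and use it for the replications at the $i$th design point of $D_k$. Let $\bar\xi_{k,i}(m)$ be the mean of its first $m$ terms. The Gaussian tail bound gives
\[
\mathbb P\big[\bar\xi_{k,i}(m)^2>4\log(3im)/m\big]\le2(3im)^{-2},
\]
which is summable over $k,i,m$. By Borel--Cantelli, w.p.1, $\bar\xi_{k,i}(m)^2\le C\log(3im)/m$ for all $k,i,m$. This bound decreases in $m\ge1$, so for large $t$
\[
\varepsilon_t^2\le C\log(3N_t\kappa_{N_t})/\kappa_{N_t}.
\]
Since $ie^{-h\kappa_i}\to0$ for every $h>0$, we have $\log i=o(\kappa_i)$. As $N_t\to\infty$, it follows that $\varepsilon_t\to0$. \qed

\section{Proof of Lemma \ref{lem:pred}}\label{app:pred}

Fix a region $D_k$ visited infinitely often. List its design points in order as $x_1,x_2,\dots$, and write $\sigma_i=\sigma_\epsilon(x_i)$ and $\bar\xi_i=\bar\xi_{k,i}$. Then $z_j=x_{p_j}$ with $p_j\le Cj$, and $S_k=\{x_i:i<p_j\}$ when $z_j$ is chosen. Let $w_j=(L+\Sigma_k)^{-1}l$ be the weights at $z_j$ in \eqref{eq:pred}. For a real sequence $b$, define
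\[
\rho_j(b)=b_{p_j}-\sum_{i<p_j}w_{ji}b_i .
\]
We identify a function with its sequence of values at the $x_i$.

Let $e^j_i$ be the error $\bar y(x_i)-f(x_i)$ at the start of visit $j$ if $i<p_j$, and zero otherwise. Put $e^0=0$. If $\hat y_{g,j}$ is the global prediction at that visit, \eqref{eq:pred} reads
\begin{equation}\label{eq:split}
f(z_j)-\hat y_j(z_j)=\rho_j(f)-\rho_j(\hat y_{g,j})+\rho_j(e^j).
\end{equation}
We show that, for each term, the squares sum to $o(n)$ over $j\le n$.

\subsection{Bessel's inequality}

Let $H$ be the RKHS of $R_k$, and let $\mathbf u_i$ be the unit vectors of $\ell^2$. The vectors $Y_i=(R_k(\cdot,x_i),\sigma_i\mathbf u_i)$ in $H\oplus\ell^2$ have Gram matrix $L+\Sigma_k$. Hence $I_j=Y_{p_j}-\sum_{i<p_j}w_{ji}Y_i$ is the component of $Y_{p_j}$ orthogonal to all earlier $Y_i$. The $I_j$ are therefore orthogonal, and $\|I_j\|\le\|Y_{p_j}\|\le C$.

For $h\in H$ and $b\in\ell^2$, we have $\rho_j(h+b)=\langle I_j,(h,(b_i/\sigma_i)_i)\rangle$. Since $\inf\sigma_i>0$, Bessel's inequality gives
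\begin{equation}\label{eq:bessel}
\sum_j\rho_j(h+b)^2\le C\big(\|h\|_H^2+\|b\|_2^2\big).
\end{equation}

\subsection{The objective and the global prediction}

Let $F\in C(\X)$ and $\eta>0$. Choose $h\in H$ with $\sup|F-h|\le\eta$. Apply \eqref{eq:bessel} with $b_i=(F-h)(x_i)$ for $i\le p_n$ and $b_i=0$ afterwards. This gives $\sum_{j\le n}\rho_j(F)^2\le C(\|h\|_H^2+n\eta^2)$. As $\eta$ is arbitrary, the sum is $o(n)$.

Taking $F=f$ settles the first term of \eqref{eq:split}. The functions $\hat y_{g,j}$ form a bounded subset of the finite-dimensional space spanned by $1$ and the $R_g(\cdot,u)$, $u\in U$. Their coordinates in a basis are therefore bounded. Letting $F$ run through that basis settles the second term.

\subsection{The noise}

For $m<m'$, the difference $\bar\xi_i(m)-\bar\xi_i(m')$ is centered normal with variance $1/m-1/m'$. This includes $m'=\infty$ if we set $\bar\xi_i(\infty)=0$. Let $A_i$ be the least number such that
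\begin{equation}\label{eq:incr}
\big(\bar\xi_i(m)-\bar\xi_i(m')\big)^2\le A_i\,(1/m-1/m')\log(3m)
\end{equation}
whenever $m<m'\le2m$ or $m'=\infty$. For $u\ge6$, a union bound gives
\[
\mathbb P[A_i>u]\le\sum_m2(m+1)(3m)^{-u/2}\le7\cdot3^{-u/2}.
\]
So the $A_i$ are i.i.d.\ with finite mean, and $\sum_{i\le n}A_i=O(n)$ w.p.1.

If $m'>2m$, the left side of \eqref{eq:incr} is at most $2\bar\xi_i(m)^2+2\bar\xi_i(m')^2\le4A_i\log(3m)/m$. Thus \eqref{eq:incr} holds for all $m<m'\le\infty$ with $8A_i$ in place of $A_i$. Put $\lambda(m)=\int_m^\infty s^{-2}\log(3s)\,ds=(1+\log 3m)/m$. Then
\begin{equation}\label{eq:tele}
\big(\bar\xi_i(m)-\bar\xi_i(m')\big)^2\le8A_i\big(\lambda(m)-\lambda(m')\big).
\end{equation}

Take $n=2^J$. For $0\le r<J$ and $0\le s<n/2^r$, let $\Delta_{r,s}=e^{(s+1)2^r}-e^{s2^r}$. As $j$ grows, $e^j_i$ is first zero and then equals $\sigma_i\bar\xi_i(m)$, with $m$ nondecreasing from some value $m_i\ge1$. For large $i$ we have $m_i\ge\kappa_i\ge(\log i)^{2+\delta}$, so $\lambda(m_i)=o(1/\log^2i)$. For fixed $r$ and $i$, at most one increment contains the jump from zero, and the bounds \eqref{eq:tele} for the others telescope. Hence, uniformly in $r$,
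\[
\sum_s\|\Delta_{r,s}\|_2^2\le16\sum_{i\le p_n}\sigma_i^2A_i\lambda(m_i)=o(n/J^2),
\]
where the last step follows by splitting the sum at $i=\sqrt n$.

By the binary expansion of $j<n$, the vector $e^j$ is a sum of at most $J$ distinct increments $\Delta_{r,s}$. Cauchy--Schwarz and \eqref{eq:bessel} now give
\[
\sum_{j<n}\rho_j(e^j)^2\le J\sum_{r,s}\sum_j\rho_j(\Delta_{r,s})^2\le CJ\sum_{r,s}\|\Delta_{r,s}\|_2^2=o(n).
\]
The left side is nondecreasing in $n$, so the estimate extends to all $n$. \qed

\section{Proof of Lemma \ref{lem:dense}}

Let $D_k$ be visited infinitely often. All model quantities below are those used to choose $z_j$.

The distance from $z_j$ to the nearest point $z_j'$ of $\{z_1,\dots,z_{j-1}\}$ tends to zero, since a compact set contains no infinite uniformly separated sequence. By equicontinuity,
\[
\hat s_z^2(z_j)\le R_k(z_j,z_j)-2R_k(z_j,z_j')+R_k(z_j',z_j')\to0 .
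\]

Next, $u_j=(y^k_{\min}-\hat\mu(z_j))^+$ tends to zero along a subsequence. In case (B) it equals zero infinitely often. In case (A), Lemma~\ref{lem:noise} and the uniform continuity of $f$ give $y^k_{\min}\le\bar y(z_j')=f(z_j)+o(1)$. Since $\overline M\ge\max f$, we get $u_j\le|f(z_j)-\hat y_j(z_j)|+o(1)$, and Lemma~\ref{lem:pred} applies.

By Lemma~\ref{lem:noise} and the truncation, $y^k_{\min}-\hat\mu\ge-C$. Since $z_j$ maximizes $\mEI$, every $x\in D_k$ satisfies, along the subsequence,
\begin{equation}\label{eq:chain}
\gamma(-C,\hat s_z(x))\le\mEI(x)\le\mEI(z_j)\le u_j+\hat s_z(z_j)\to0 .
\end{equation}
If $x$ were outside the closure of the design points of $D_k$, Assumption~\ref{a3}(b) would keep the left side away from zero. \qed

\section{Proof of Theorem \ref{thm}}

Let $D_k$ be visited infinitely often. Cover it by finitely many open balls of radius $a/2$ centered in $D_k$. Each ball receives infinitely many design points, by Lemma~\ref{lem:dense} and the absence of isolated points. So $\inf_{D_k}n_a\to\infty$. The numerator of $\gEI$ is bounded, by \eqref{eq:gamma}, \eqref{eq:sg} and Assumption~\ref{a3}, so $\sup_{D_k}\gEI\to0$. From some iteration on, the maximizer of $\gEI$ always lies in such a region. Therefore $\sup_\X\gEI\to0$.

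Suppose that some region is visited only finitely often. By Assumption~\ref{a3}(c), it contains the closed ball of radius $a$ about a point $x$ that is not one of its final inducing points. After the last visit, $n_a(x)$ is constant and $x$ stays a fixed positive distance from $U$. By \eqref{eq:sg} and Assumption~\ref{a3}(b), $\hat s_g(x)\ge c$ for some $c>0$. The numerator of $\gEI(x)$ is then at least $\gamma(-C,c)>0$, a contradiction.

Every region is thus visited infinitely often, and the design is dense by Lemma~\ref{lem:dense}. By continuity, $\min_Sf\to f(x^*)$. Finally, $|\bar y_t^*-\min_Sf|\le\varepsilon_t\to0$. \qed

\section{Proof of Proposition \ref{prop}}

Let $\X=[-1,\frac12]$, $K=q=1$, $a=\frac12$, $n_{\max}=3$, $\kappa_i=i$ and $\sigma_\epsilon=0$. Define
\[
f(x)=-\sqrt{-x}\quad(x\le0),\qquad f(x)=-4x\quad(x\ge0).
\]
Then $f(x^*)=-2$, while $-1\le f\le0$ on $[-1,0]$. It suffices to keep the design in $[-1,0]$.

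Give both models the Mat\'ern covariance $R(x-x')$, where $R(u)=(1+|u|)e^{-|u|}$, and write $R_x=R(\cdot-x)$. Take $\mu=0$, $U=\{\frac12\}$ and $[\underline M,\overline M]=[-3,1]$. With $g_i=R(x_i-\frac12)\ge R(\frac32)$, the global prediction is $\beta R_{1/2}$, where
\[
\beta=\frac{\sum_ig_i\bar y(x_i)/(\Lambda+\Sigma)_{ii}}{1+\sum_ig_i^2/(\Lambda+\Sigma)_{ii}},\qquad|\beta|\le\frac{\max|\bar y|}{R(3/2)}.
\]
So $\hat y_g$ and its derivative are bounded, and Assumptions \ref{a1}--\ref{a3} hold.

\medskip\noindent\emph{Claim.} Let $S\subset[-1,0]$ be finite with $0\in S$. For small $h>0$, the design $S\cup\{-h\}$ gives $\mEI\le1$ on $[0,\frac12]$ and $\max\mEI\ge2$.

\medskip
Since $R$ is twice continuously differentiable, $d_h=(R_0-R_{-h})/h$ converges in the RKHS, as $h\to0$, to the vector $d$ that represents $\phi\mapsto\phi'(0)$. The vectors $d$ and $R_x$, $x\in S$, are linearly independent, because the RKHS contains all smooth compactly supported functions. The function $\phi_h=\hat y-\hat y_g$ lies in the span of $d_h$ and these $R_x$, and it interpolates $f-\hat y_g$. Hence
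\[
\langle\phi_h,R_x\rangle=O(1)\quad(x\in S),\qquad\langle\phi_h,d_h\rangle=h^{-1/2}+O(1).
\]
The Gram matrix of the spanning vectors has an invertible limit. So $\sqrt h\,\phi_h$ converges in the RKHS to a function $\psi$ with $\psi=0$ on $S$ and $\psi'(0)=1$.

Fix $z\in(-1,0)$ with $\psi(z)<0$. Then $\hat y(z)\to-\infty$, so $\mEI(z)\ge y_{\min}+3\ge2$ for small $h$. On $[0,\frac12]$, which lies to the right of the design, $\phi_h(x)=(A+Bx)e^{-x}$ with $A=\phi_h(0)=O(1)$ and $B=A+\phi_h'(0)\to\infty$. Thus $\phi_h'(x)=(B(1-x)-A)e^{-x}\to\infty$ uniformly there. For small $h$, it follows that $\hat y\ge\hat y(0)=0\ge y_{\min}$ on $[0,\frac12]$, and so $\mEI\le\hat s_z\le1$. This proves the claim.

\medskip
Start from one uniformly distributed point $x_0$. If $x_0=0$, then $\hat y\equiv0$ and $\mEI$ is largest only at $-1$. By continuity, the first starting point lies in $[-1,0)$ whenever $x_0<0$ is close enough to $0$, an event of positive probability. In each iteration, let the direct search add two points. The first is $0$ in iteration 1, and any new point of $[-1,0]$ afterwards. The second is $-h$, with $h$ as in the claim. Since $\mEI$ vanishes at design points, induction shows that every starting point is a new point of $[-1,0)$.

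For the second statement, let $\sigma_\epsilon$ be a positive constant, and require in addition that the first sample mean be close to $0$. Choose the follow-up points as above. For a fixed design of distinct points, as all replication counts grow, $\bar y\to f$ w.p.1 and $\Sigma\to0$. So $\mEI$ converges uniformly to its noise-free version. In each allocation stage, replicate until Assumption~\ref{a1} holds and the two versions differ by less than $\frac12$. The next starting point is again a new point of $[-1,0)$, and Lemma~\ref{lem:noise} gives $\liminf_t\bar y_t^*\ge-1$. \qed

\end{document}
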